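\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{fullpage}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\wt}{wt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\title{2-Dimensional Vector Bin Packing is hard to approximate within $21/20$:\\ A randomized reduction from Unique Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Vector Bin Packing and Vector Bin Covering in two dimensions.
Vector Bin Packing asks us to split a list of vectors from $[0,1]^d$ into as few groups as possible, so that no group has a total above 1 in any coordinate.
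Ray \cite{Ray}, repairing an argument of Woeginger \cite{Woe}, proved that for $d=2$ an asymptotic approximation ratio below $\frac{600}{599}$ is impossible unless P=NP.
We raise this bound to $\frac{21}{20}$, assuming NP$\neq$RP.
The proof uses the Unique Games Theorem from a recent preprint \cite{UGT}, and item sizes are written in binary.

The main step shows that, in 7-uniform hypergraphs with maximum degree at most 5 and no short cycles, it is hard under randomized reductions to tell whether some matching covers almost all vertices or every matching covers less than $70\%$ of them.
After a few edges are removed, the edges of such a hypergraph are exactly the 7-element subsets of a list of 2-dimensional vectors that fit in a bin.
Thus the reduction needs neither tuple items nor dummy items.

Vector Bin Covering asks for as many disjoint groups as possible, each with a total of at least 1 in every coordinate.
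Under the same assumptions, the same instances raise the lower bound for $d=2$ from $\frac{998}{997}$ to $\frac{80}{77}$.
\end{abstract}

\section{Introduction}
An instance of $d$-Dimensional Vector Bin Packing is a list of rational vectors from $[0,1]^d$, written in binary.
Some of these vectors \emph{fit in a bin} if no coordinate of their sum exceeds 1.
We have to distribute all the vectors among bins, and we pay for the number of bins used.

The $d$-Dimensional Vector Bin Covering problem has the same input.
Here some vectors \emph{cover a bin} if every coordinate of their sum reaches 1.
We want to cover as many bins as possible while using each vector at most once.

Both problems are NP-hard already when $d=1$ and the optimum is tiny, which says little about instances with many bins.
The usual measure of quality is therefore the asymptotic approximation ratio.
For Bin Packing, the case $d=1$, this ratio can be made arbitrarily close to 1 \cite{FL}; that is, there is an APTAS.
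For $d=2$ there is none unless P=NP, but the known lower bound exceeds 1 by less than $0.2\%$.
In this paper we obtain a gap of $5\%$ by a randomized reduction from Unique Games.

\subsection{Related Works}
For fixed $d$, Bansal, Caprara, and Sviridenko \cite{BCS} achieved the asymptotic ratio $1+\ln d+\epsilon$ for Vector Bin Packing.
Sandeep \cite{San} proved a lower bound of $\Omega(\log d)$ for large $d$.
For $d=2$, Bansal, Eli\'a\v{s}, and Khan \cite{BEK} obtained $\frac32+\epsilon$, and Kulik, Mnich, and Shachnai \cite{KMS} gave a randomized algorithm with ratio $\frac43+\epsilon$.

Lower bounds for $d=2$ go back to Woeginger's reduction from 3-Dimensional Matching \cite{Woe}.
Ray \cite{Ray} found a flaw in its analysis, which also affects a bound of $\frac{391}{390}$ stated by Chleb\'ik and Chleb\'ikov\'a \cite{CC}.
His corrected reduction gives $\frac{600}{599}$ for packing and $\frac{998}{997}$ for covering.
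To our knowledge these are the best published bounds.

Our work is also related to the hardness of matching in $k$-uniform hypergraphs.
For large $k$, Lee, Svensson, and Thiery \cite{LST} ruled out a ratio of $k/(12+\epsilon)$ under randomized reductions.
Hajiaghayi and Mittal \cite{HM} recently reached the asymptotically optimal $k/(4+\epsilon)$.
We cannot use these results directly.
We need $k$ to be small, and we need hypergraphs that can be represented in two dimensions.

\subsection{Our Results}
Our main result (Theorem~\ref{thm:vbp}) is that 2-Dimensional Vector Bin Packing has no polynomial-time algorithm with asymptotic ratio $\frac{21}{20}$ unless NP=RP.
For Vector Bin Covering the corresponding bound is $\frac{80}{77}$ (Theorem~\ref{thm:vbc}).
These theorems need more than those of \cite{Ray} in three respects.
The reduction is randomized, so the assumption is NP$\neq$RP rather than P$\neq$NP.
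It starts from the Unique Games Theorem, which was conjectured by Khot \cite{Kho} and is proved in the preprint \cite{UGT}.
Finally, the numbers it produces have polynomially many bits but need not be polynomially bounded.

The reduction in \cite{Ray} starts from a matching gap of about $1\%$, and then dilutes it by creating an item for each tuple and many dummy items.
We address both losses.
In Section~\ref{sec:main} we represent a sparse hypergraph with one item per vertex and nothing else.
In Sections~\ref{sec:gauss} and~\ref{sec:matching} we prove a matching gap of $30\%$ for such hypergraphs.
Section~\ref{sec:vbc} treats covering.

Several ingredients are borrowed.
Using two coordinates to enforce one equation is Woeginger's idea \cite{Woe}.
Sandeep \cite{San} represented sparse set systems by vectors, in a dimension that grows with the set size and the degree.
Our reduction from Unique Games follows the pattern of \cite{KKMO,Rag}.
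Reducing degrees at random goes back to Trevisan \cite{Tre}, and Lee and Manurangsi \cite{LM} combined it with Unique Games.
We bound matchings by a first moment computation in the style of Bollob\'as \cite{Bol}, sharpened by local exchanges in the spirit of McKay \cite{McK}.
Section~\ref{sec:gauss} uses the correspondence between stationary points of the Bethe functional and fixed points of belief propagation \cite{YFW}, together with a change of variables of the kind used to prove correlation decay \cite{LLY}.
The parts we believe to be new are the representation in Lemma~\ref{lem:integers}, the Gaussian inequality in Lemma~\ref{lem:gauss}, and the use of this inequality to transfer a first moment bound to hard instances of a small fixed degree.

\subsection{Preliminaries}
A packing algorithm has \emph{asymptotic ratio} $\alpha$ if it uses at most $\alpha\,\opt+o(\opt)$ bins.
A covering algorithm has asymptotic ratio $\alpha$ if it covers at least $\opt/\alpha-o(\opt)$ bins.
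A randomized algorithm must return a feasible solution, and must meet this guarantee with probability at least $\frac23$.

A hypergraph is \emph{7-uniform} if each edge has seven vertices.
We write $\nu(H)$ for the size of a largest matching in $H$, and $\one_S$ for the indicator vector of a set $S$ of vertices.
A \emph{cycle of length $\ell$} is a cycle of the vertex--edge incidence graph that passes through $\ell$ vertices and $\ell$ edges of the hypergraph.
Vector norms are Euclidean.

A \emph{unique game} consists of a bipartite graph with sides $U$ and $V$, an alphabet $[R]$, and a permutation $\pi_e$ of $[R]$ for each edge $e=(u,v)$.
A labeling $\sigma\colon U\cup V\to[R]$ satisfies $e$ if $\sigma(u)=\pi_e(\sigma(v))$.
The \emph{value} of the game is the largest fraction of edges satisfied by a labeling.

\begin{theorem}[Unique Games Theorem {\cite[Theorem 1.1]{UGT}}]
\label{thm:ug}
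For every $\eta\in(0,\frac12)$ there are an integer $R$ and a polynomial-time reduction from 3SAT to unique games with alphabet $[R]$, such that satisfiable formulas give value at least $1-\eta$ and unsatisfiable formulas give value at most $\eta$.
\end{theorem}

For a multilinear polynomial $Q(x)=\sum_{S\subseteq[R]}c_S\prod_{j\in S}x_j$ with coefficients $c_S\in\R^k$, let $\Inf_j(Q)=\sum_{S\ni j}\|c_S\|^2$.
Call $Q$ \emph{$\gamma$-smooth} if $\sum_S(1-\gamma)^{-2|S|}\|c_S\|^2\le1$.
We use the following special case of the invariance principle \cite{MOO,Mos}, in the form for Lipschitz test functions due to Isaksson and Mossel.

\begin{theorem}[{\cite[Section 3]{IM}}]
\label{thm:inv}
Let $\xi$ be a finitely supported random vector in $\R^5$ whose entries have mean 0 and variance 1.
Let $\Psi\colon(\R^k)^5\to\R$ be Lipschitz, and let $\gamma\in(0,1)$.
There is a $\tau\in(0,1)$ such that the following holds for every $R$.
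Let $\xi^1,\dots,\xi^5\in\R^R$ be such that the tuples $(\xi^1_j,\dots,\xi^5_j)$, $j\in[R]$, are independent copies of $\xi$.
Let $X_1,\dots,X_5\in\R^R$ be centered and jointly Gaussian, with the same covariances.
Then every $\gamma$-smooth $Q$ with $\max_j\Inf_j(Q)\le\tau$ satisfies
\[
\left|\E\,\Psi\big(Q(\xi^1),\dots,Q(\xi^5)\big)-\E\,\Psi\big(Q(X_1),\dots,Q(X_5)\big)\right|\le\gamma .
\]
\end{theorem}

\section{The Main Result}
\label{sec:main}
Call a 7-uniform hypergraph on $n=7q$ vertices \emph{sparse} if every vertex lies in at most five edges and there is no cycle of length at most $g=\lfloor(\ln q)/16\rfloor$.
In this section we derive the lower bound for packing from the following gap, which is proved in Section~\ref{sec:matching}.

\begin{theorem}
\label{thm:matching}
For every $\epsilon>0$ there is a randomized polynomial-time algorithm that maps a 3SAT formula $\varphi$ to a sparse hypergraph $H$ on $7q$ vertices, with $q\ge|\varphi|$, such that with probability $1-o(1)$ as $|\varphi|\to\infty$:
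\begin{enumerate}[(a)]
\item if $\varphi$ is satisfiable, then $\nu(H)\ge(1-\epsilon)q$;
\item if $\varphi$ is unsatisfiable, then $\nu(H)\le0.6999\,q$.
\end{enumerate}
\end{theorem}

Fix a sparse hypergraph $H$ with vertex set $[n]$ and edge set $E$, where $n$ is large.
Note that $|E|\le n$, and put $r=\lfloor g/2\rfloor$.
We want to give the vertices integer labels so that the edges are the only 7-sets with sum zero.

In the incidence graph, distinct non-backtracking paths with at most $g$ steps from a fixed edge $e$ have distinct endpoints.
Say that an edge is at \emph{level} $j$ if its distance from $e$ is $2j$.
An edge at level $j<r$ has at least six \emph{outer} vertices, namely all its vertices except the one through which it was reached.
The outer vertices of different edges are distinct.
The other edges through these vertices are at level $j+1$, and none of them arises twice.
This gives two facts about linear combinations of edges.

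\begin{observation}
\label{obs:rank}
The space $\mathcal K=\{y\in\R^E:\sum_e y_e\one_e=0\}$ has dimension at most $(2/3)^r|E|$.
\end{observation}
\begin{proof}
Fix $y\in\mathcal K$ and $e\in E$, and let $s_j$ be the sum of $y_f^2$ over the edges $f$ at level $j$.
At each outer vertex of $f$ there are at most four other edges, and their coefficients add up to $-y_f$.
So their squares add up to at least $y_f^2/4$.
Hence $s_{j+1}\ge\frac64s_j$ for $j<r$, and $y_e^2\le(2/3)^r\|y\|^2$.

Let $\Pi$ be the orthogonal projection onto $\mathcal K$, and let $y$ be its $e$-th column.
Then $y_e=\|y\|^2=\Pi_{ee}$, so $\Pi_{ee}\le(2/3)^r$.
The claim follows because $\dim\mathcal K$ is the trace of $\Pi$.
\end{proof}

\begin{observation}
\label{obs:support}
If $y\in\R^E$ has at least two nonzero entries and $\sum_e y_e\one_e$ has at most seven, then $y$ has at least $4^r$ nonzero entries.
\end{observation}
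\begin{proof}
Keep only the edges with $y_e\ne0$, and call a vertex a leaf if it lies in exactly one of them.
Each leaf gives a nonzero entry of $\sum_ey_e\one_e$, so there are at most seven leaves.
Since at least two edges remain, one of them has at most three leaves.
Count levels from this edge, and let $t_j$ be the number of edges at level $j$.
Then $t_1\ge4$, and inductively $t_{j+1}\ge6t_j-7\ge4t_j$ for $1\le j<r$.
\end{proof}

\begin{lemma}
\label{lem:integers}
In polynomial time we can find a set $E'\subseteq E$ with $|E\setminus E'|=o(n)$ and integers $a_1,\dots,a_n$, such that a 7-set $S\subseteq[n]$ satisfies $\sum_{i\in S}a_i=0$ if and only if $S\in E'$.
\end{lemma}
\begin{proof}
Let $E_1\subseteq E$ be a maximal set of edges with linearly independent indicator vectors.
By Observation~\ref{obs:rank}, $|E\setminus E_1|=o(n)$.

Call a 7-set $S\notin E_1$ \emph{spurious} if $\one_S$ lies in the span of $E_1$.
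The representation of such a set is unique and uses at least two edges.
By Observation~\ref{obs:support} it uses at least $4^r$ edges.
There are fewer than $n^7$ spurious sets, and Gaussian elimination finds all their representations.
Now repeatedly delete the edge that occurs in the most surviving representations, where a representation survives until one of its edges is deleted.
Each step destroys at least a $4^r/n$ fraction of the survivors.
So none is left after $\lceil7n4^{-r}\ln n\rceil=o(n)$ steps.
Let $E'$ be the remaining edges of $E_1$.
By uniqueness of representations, a 7-set $S$ has $\one_S$ in the span of $E'$ only if $S\in E'$.

Compute integer vectors $c_1,\dots,c_k$ that form a basis of the orthogonal complement of this span, and put $a(t)=\sum_jt^jc_j$.
For $S\in E'$ we have $\langle a(t),\one_S\rangle=0$ for all $t$.
For any other 7-set, this inner product is a nonzero polynomial in $t$ of degree at most $n$.
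These polynomials have fewer than $n^8$ roots in total.
So by trying $t=1,\dots,n^8$ we find a suitable vector $a=a(t)$.
All the numbers involved have polynomially many bits.
\end{proof}

Let $H'=([n],E')$ and $b=56(1+\max_i|a_i|)$.
Our instance $I(H)$ consists of the $n$ vectors
\[
\mathbf a_i=\left(\frac17+\frac{a_i}{b},\ \frac17-\frac{a_i}{b}\right),\qquad i\in[n].
\]
All their coordinates lie in $[\frac18,\frac9{56}]$.

\begin{observation}
\label{obs:bins}
Any six vectors fit in a bin, and no eight do.
Seven vectors fit in a bin exactly when their indices form an edge of $H'$.
\end{observation}
\begin{proof}
Six vectors fit because $6\cdot\frac9{56}<1$.
The two coordinates of each vector add up to $\frac27$, and $8\cdot\frac27>2$, so eight do not fit.
The vectors indexed by a 7-set $S$ have sum $(1+t,1-t)$ with $t=\sum_{i\in S}a_i/b$.
They fit exactly when $t=0$.
\end{proof}

\begin{lemma}
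\label{lem:pack}
An optimal packing of $I(H)$ uses $\lceil(7q-\nu(H'))/6\rceil$ bins.
\end{lemma}
\begin{proof}
In a packing with $k$ bins, the bins holding seven vectors form a matching of $H'$.
Thus $7q\le6k+\nu(H')$.
Conversely, we can use one bin for each edge of a maximum matching and pack the other vectors six at a time.
This takes $\nu(H')+\lceil(7q-7\nu(H'))/6\rceil$ bins, which is the stated number.
\end{proof}

\begin{theorem}
\label{thm:vbp}
Unless NP=RP, for $d\ge2$ no polynomial-time algorithm for $d$-Dimensional Vector Bin Packing, deterministic or randomized, has asymptotic ratio $\frac{21}{20}$.
This holds even if all coordinates lie in $[\frac18,\frac16]$.
\end{theorem}
\begin{proof}
Repeating a coordinate does not change the problem, so let $d=2$.
Apply Theorem~\ref{thm:matching} with $\epsilon=10^{-5}$ and build $I(H)$.
We have $\nu(H)-o(q)\le\nu(H')\le\nu(H)$.
By Lemma~\ref{lem:pack}, with probability $1-o(1)$,
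\[
\opt\le\Big(1+\frac\epsilon6+o(1)\Big)q\ \text{ if $\varphi$ is satisfiable},\qquad
\opt\ge\frac{6.3001}{6}\,q>1.00001\cdot\frac{21}{20}\,q\ \text{ otherwise}.
\]
Run an algorithm with asymptotic ratio $\frac{21}{20}$, and accept if it uses at most $1.00001\cdot\frac{21}{20}q$ bins.
Satisfiable formulas are accepted with probability at least $\frac23-o(1)$, and unsatisfiable ones with probability $o(1)$.
Hence NP$\subseteq$BPP, which implies NP=RP by the self-reducibility of 3SAT.
\end{proof}

\section{A Gaussian Inequality}
\label{sec:gauss}
In Section~\ref{sec:matching}, the expected number of large matchings will be controlled by the function
\[
\Lambda(m_1,\dots,m_5)=7\ln\Big(1+\lambda\sum_{i=1}^5m_i^6\Big)-6\sum_{i=1}^5\ln(1+\lambda m_i^7)
\]
on $[0,4]^5$, where
\[
\lambda=\frac7{43}\left(\frac{43}{15}\right)^7<\frac16\cdot3^7=\frac{3^6}{2}.
\]
The value of $\Lambda$ when all five arguments equal $\frac{15}{43}$ is
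\[
\Lambda_0=7\ln\frac{10}3-30\ln\frac{50}{43}.
\]
We show that this value cannot be beaten on average if the five arguments are chosen by a common rule from weakly correlated Gaussians.

\begin{lemma}
\label{lem:gauss}
Let $|\rho|<\frac14$.
Let $X_1,\dots,X_5$ be jointly Gaussian vectors in $\R^R$, each of them standard, with $\E[X_iX_j^{\mathsf T}]=\rho I$ for $i\ne j$.
Let $x\mapsto\mu_x$ be a measurable family of probability distributions on $[0,4]$.
Given $X_1,\dots,X_5$, draw $M_i\sim\mu_{X_i}$ independently.
Then $\E\,\Lambda(M_1,\dots,M_5)\le\Lambda_0$.
\end{lemma}
\begin{proof}
We show that a best family exists, that it is given by a smooth function, and that this function is constant.

\medskip\noindent\emph{(a) A maximizer exists.}
Identify a family with a probability measure $\mu$ on $\R^R\times[0,4]$ whose first marginal is standard Gaussian.
These measures form a convex set, which is weakly compact by Prokhorov's theorem.
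The covariance matrix of $(X_1,\dots,X_5)$ has the positive eigenvalues $1+4\rho$ and $1-\rho$.
So $(X_1,\dots,X_5)$ has a continuous symmetric density $K$ with respect to five independent standard Gaussians, and the expectation in question is
\[
J(\mu)=\int K(x_1,\dots,x_5)\,\Lambda(m_1,\dots,m_5)\,d\mu^{\otimes5}.
\]
Replacing $K$ by $\min(K,c)$ makes this functional weakly continuous.
The error tends to 0 uniformly in $\mu$ as $c\to\infty$, because $\Lambda$ is bounded and the first marginal is fixed.
Thus $J$ is continuous and attains its maximum.
From now on $\mu$ is a maximizer.

\medskip\noindent\emph{(b) The maximizer is a smooth function.}
Let $\E_x$ denote expectation given $X_1=x$.
Under this conditioning $X_j=\rho x+\zeta_j$ for $j\ge2$, where $(\zeta_2,\dots,\zeta_5)$ is a nondegenerate Gaussian whose law does not depend on $x$.
Put $T=1+\lambda\sum_{j=2}^5M_j^6$.
Then $1\le T\le T_{\max}$, where $T_{\max}=1+4^7\lambda$.

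For any admissible $\mu'$, the derivative of $J((1-t)\mu+t\mu')$ at $t=0$ is at most 0.
By symmetry this derivative equals $5\int G\,d(\mu'-\mu)$, where
\[
G(x,m)=7\,\E_x\ln(\lambda m^6+T)-6\ln(1+\lambda m^7).
\]
Here we omitted terms that depend only on $x$, since they cancel.
So $\mu$ maximizes $\int G\,d\mu'$ over all admissible $\mu'$.

Write $u=\lambda m^6$ and $Y=1/(u+T)$.
Then
\[
\partial_mG=\frac{42\lambda m^5}{1+mu}\,F(x,m),\qquad\text{where}\quad
F(x,m)=(1+mu)\,\E_xY-m=\E_x[(1-mT)Y].
\]
The function $F$ is positive for $m<1/T_{\max}$ and negative for $m>1$.
At a zero of $F$ we have
\begin{equation}
\label{eq:zero}
\E_xY=\frac m{1+mu}.
\end{equation}
Together with $\E_xY^2\ge(\E_xY)^2$, this gives at every zero
\begin{equation}
\label{eq:slope}
\partial_mF=7u\,\E_xY-\frac{6u(1+mu)}m\,\E_xY^2-1\le u\,\E_xY-1=-\frac1{1+mu}.
\end{equation}
Hence $F(x,\cdot)$ has exactly one zero $m(x)\in[1/T_{\max},1]$, and this zero is the unique maximizer of $G(x,\cdot)$.

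The variable $x$ enters $F$ only through the mean of a nondegenerate Gaussian density, against which a bounded function is integrated.
So $F$ is continuously differentiable and $\nabla_xF$ is bounded.
By \eqref{eq:slope} and the implicit function theorem, $m(\cdot)$ is continuously differentiable with bounded gradient.
Comparing $\mu$ with the admissible measure carried by the graph of $m(\cdot)$ shows that $M_i=m(X_i)$ almost surely.

\medskip\noindent\emph{(c) The function is constant.}
Let $p(x)=m(x)^{2/5}$ and $L=\sup_x\|\nabla p(x)\|$.
By (b), $L$ is finite.
Given $X_1=x$, we can now write $T=1+\lambda\sum_{j=2}^5p(\rho x+\zeta_j)^{15}$.
The chain rule and H\"older's inequality give
\begin{equation}
\label{eq:gradT}
\|\nabla_xT\|\le15\lambda|\rho|L\sum_{j=2}^5p(\rho x+\zeta_j)^{14}\le15|\rho|L\,(4\lambda)^{1/15}(T-1)^{14/15}.
\end{equation}
Fix $x$ and set $m=m(x)$.
We have $\nabla_xF=-(1+mu)\,\E_x[Y^2\nabla_xT]$.
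So \eqref{eq:slope} and \eqref{eq:zero} imply
\[
\|\nabla m(x)\|\le(1+mu)^2\,\E_x\big[Y^2\|\nabla_xT\|\big]=\frac{m^2\,\E_x\big[Y^2\|\nabla_xT\|\big]}{(\E_xY)^2}.
\]
Multiplying by $\frac25m^{-3/5}$ and using \eqref{eq:gradT}, we get
\begin{equation}
\label{eq:gradp}
\|\nabla p(x)\|\le6|\rho|L\,(4\lambda)^{1/15}\,m^{6/15}\cdot\frac{m\,\E_x[Y^2(T-1)^{14/15}]}{(\E_xY)^2}.
\end{equation}
Let $a=m\,\E_xY^2/(\E_xY)^2$, and note that $a\ge m$.
Since $TY^2=Y-uY^2$,
\[
0\le\frac{m\,\E_x[Y^2(T-1)]}{(\E_xY)^2}=\frac m{\E_xY}-ua-a=1+mu-ua-a\le1-a.
\]
By H\"older's inequality, the last fraction in \eqref{eq:gradp} is at most $a^{1/15}(1-a)^{14/15}$.
We now use $m\le a\le1$, the bound $a(1-a)^2\le\frac4{27}$, and $4\lambda\le2\cdot3^6$:
\[
\|\nabla p(x)\|\le6|\rho|L\,\big(4\lambda\,a^7(1-a)^{14}\big)^{1/15}\le6|\rho|L\left(2\cdot3^6\cdot\frac{2^{14}}{3^{21}}\right)^{1/15}=4|\rho|L.
\]
Thus $L\le4|\rho|L$, which forces $L=0$.

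So $m(\cdot)$ is a constant $m$, and $F=0$ becomes $m(1+4\lambda m^6)=1$.
The left side is increasing, and $m=\frac{15}{43}$ is a solution because then $\lambda m^6=\frac7{15}$.
Therefore $J(\mu)=\Lambda_0$.
\end{proof}

\section{Matchings in sparse hypergraphs}
\label{sec:matching}
In this section we prove Theorem~\ref{thm:matching}.
We first produce a list of 5-tuples, and then turn it into a hypergraph at random.

\begin{lemma}
\label{lem:tuples}
For every $\epsilon'>0$ there is a polynomial-time algorithm that maps a 3SAT formula $\varphi$ to a finite set $W$ and a list $\cC$ of $N\ge|\varphi|$ tuples from $W^5$, with the following properties.
\begin{enumerate}[(a)]
\item If $\varphi$ is satisfiable, there is a set $S\subseteq W$ such that at least $(1-\epsilon')N$ tuples have an element of $S$ in exactly one position.
\item If $\varphi$ is unsatisfiable, every function $m\colon W\to[0,4]$ satisfies
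\[
\frac1N\sum_{C\in\cC}\Lambda\big(m(C_1),\dots,m(C_5)\big)\le\Lambda_0+\epsilon'.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\gamma>0$ be a small rational constant.
Choose a finite set $A\subseteq[0,4]$ so that rounding all arguments to $A$ changes $\Lambda$ by at most $\gamma$.
For $p\in\R^A$, let $\bar p$ be the nearest probability vector.
The function
\[
\Psi(p_1,\dots,p_5)=\sum_{(m_1,\dots,m_5)\in A^5}\Lambda(m_1,\dots,m_5)\prod_{i=1}^5\bar p_i(m_i)
\]
is Lipschitz.

A \emph{biased bit} equals 1 with probability $\frac15$ and 0 otherwise.
Define a distribution $\mathcal D$ on $\{0,1\}^5$ as follows.
With probability $1-\gamma$ take a uniformly random string with exactly one 1, and otherwise take five independent biased bits.
Replace each bit $x$ by $(5x-1)/2$ to obtain a random vector $\xi$.
Its entries have mean 0, variance 1, and pairwise covariance $\rho=-(1-\gamma)/4$.
Let $\tau$ be given by Theorem~\ref{thm:inv} for $\xi$, $\Psi$, and $\gamma$.
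Apply Theorem~\ref{thm:ug} to $\varphi$ with $\eta=\gamma^2\tau^2/4$.

Let $W=V\times\{0,1\}^R$.
For a string $y$ and a permutation $\pi$, write $(y\circ\pi)_j=y_{\pi(j)}$.
Draw a tuple as follows.
\begin{enumerate}
\item Let $u\in U$ be the endpoint of a uniformly random edge. Choose five edges $e_i=(u,v_i)$ at $u$ independently and uniformly.
\item Choose $x^1,\dots,x^5\in\{0,1\}^R$ by drawing each $(x^1_j,\dots,x^5_j)$ independently from $\mathcal D$.
\item Obtain a \emph{noisy copy} $y^i$ of each $x^i$ by independently replacing each bit, with probability $\gamma$, by a fresh biased bit.
\item Output the tuple $C$ with $C_i=(v_i,\,y^i\circ\pi_{e_i})$.
\end{enumerate}
This distribution can be written down in polynomial time.
By rounding its probabilities to multiples of $1/N$ for a polynomially large $N\ge|\varphi|$, we obtain a list $\cC$ whose uniform distribution is within total variation distance $\gamma$ of it.
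As $\Lambda$ is bounded, it suffices to prove (a) and (b) for the distribution itself, with errors of at most an absolute constant times $\gamma$.

Suppose that a labeling $\sigma$ satisfies at least a $1-\eta$ fraction of the edges, and let $S=\{(v,y):y_{\sigma(v)}=1\}$.
Each $e_i$ is a uniformly random edge.
If all five are satisfied, then $C_i\in S$ exactly when $y^i_{\sigma(u)}=1$.
So exactly one position lies in $S$ with probability at least $1-5\eta-6\gamma$.
This proves (a).

Now suppose that the game has value at most $\eta$.
At a cost of $\gamma$, assume that $m$ takes values in $A$.
For $v\in V$, consider the map sending $x\in\{0,1\}^R$ to the law of $m(v,y)$, where $y$ is a noisy copy of $x$.
Write it as an $\R^A$-valued multilinear polynomial $P_v$ in the variables $(5x_j-1)/2$.
Without noise the map would take unit vectors as values, and noise multiplies the coefficients of degree $k$ by $(1-\gamma)^k$.
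By Parseval's identity $P_v$ is $\gamma$-smooth.
In particular $\Inf_j(P_v)\le1$ and $\sum_j\Inf_j(P_v)\le\max_kk(1-\gamma)^{2k}\le1/\gamma$.

For $u\in U$, let $Q_u(z)$ be the average of $P_v(z\circ\pi_e)$ over the edges $e=(u,v)$.
By convexity $Q_u$ is $\gamma$-smooth, and
\begin{equation}
\label{eq:inf}
\Inf_j(Q_u)\le\E_{e=(u,v)}\Inf_{\pi_e^{-1}(j)}(P_v).
\end{equation}
Call $u$ \emph{heavy} if $\Inf_j(Q_u)>\tau$ for some $j$, and in that case label $u$ with such a $j$.
Label each $v\in V$ with a random element of $\{j:\Inf_j(P_v)\ge\tau/2\}$, a set of size at most $2/(\gamma\tau)$.
Give arbitrary labels where none has been specified.
By \eqref{eq:inf}, at least a $\tau/2$ fraction of the edges at a heavy $u$ with label $j$ have $\pi_e^{-1}(j)$ in this set.
Hence $\Pr[u\text{ is heavy}]\cdot\gamma\tau^2/4\le\eta$, so $u$ is heavy with probability at most $\gamma$.

Finally, fix a $u$ that is not heavy, and put $\xi^i_j=(5x^i_j-1)/2$.
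Given $u$ and $x^1,\dots,x^5$, the values $m(C_i)$ are independent with laws $Q_u(\xi^i)$.
So the expectation of $\Lambda(m(C_1),\dots,m(C_5))$ given $u$ is
\[
\E\,\Psi\big(Q_u(\xi^1),\dots,Q_u(\xi^5)\big)\le\E\,\Psi\big(Q_u(X_1),\dots,Q_u(X_5)\big)+\gamma\le\Lambda_0+\gamma.
\]
The first inequality is Theorem~\ref{thm:inv}.
The second is Lemma~\ref{lem:gauss} with $\mu_x=\overline{Q_u(x)}$.
Averaging over $u$ proves (b).
\end{proof}

We now construct the hypergraph.
Apply Lemma~\ref{lem:tuples} with $\epsilon'=\min(\epsilon/37,10^{-4})$.
Remove from $W$ the elements that occur in no tuple, so that $|W|\le5N$.
For each tuple $C$ of the list create $7N$ vertices, giving $n=7q$ vertices with $q=N^2$.
Each vertex created for $C$ has five \emph{slots}, whose \emph{types} are $C_1,\dots,C_5$.
Let $7N_w$ be the number of slots of type $w$.
Then $N_w$ is $N$ times the number of occurrences of $w$ in $\cC$, and $\sum_wN_w=5q$.

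Independently for each $w$, partition the slots of type $w$ uniformly at random into $N_w$ \emph{blocks} of size seven.
We regard the blocks as edges, with one incidence for each slot.
A block with two slots of the same vertex thus lies on a cycle of length 1.
A \emph{matching} is a set of blocks that together contain at most one slot of each vertex.

Call a block \emph{bad} if it lies on a cycle of length at most $g=\lfloor(\ln q)/16\rfloor=\lfloor(\ln N)/8\rfloor$, and \emph{good} otherwise.
We may assume that $N$ is large, so that $g\ge3$ and $N\ge7g$.
The good blocks are the edges of a sparse hypergraph $H$, which is our output.
Let $Z$ be the number of bad blocks.

\begin{observation}
\label{obs:cycles}
With probability $1-o(1)$ we have $Z\le nN^{-1/4}$.
\end{observation}
\begin{proof}
A cycle of length $\ell\le g$ with a chosen first block is described by slots $s_1,s_1',\dots,s_\ell,s_\ell'$.
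Here $s_i$ and $s_i'$ are distinct slots of one vertex, while $s_i'$ and $s_{i+1}$ lie in the $i$-th block, with $s_{\ell+1}=s_1$.
Reveal these $\ell$ distinct blocks in order.
If $s_i'$ has type $w$ and is not in an earlier block, then its block contains a prescribed other slot of that type with probability at most $6/(7N_w-7g)\le1/N_w$.

There are $5n$ choices for $s_1$ and four for each $s_i'$.
For $i<\ell$ there are at most $7N_w$ choices for $s_{i+1}$, each succeeding with probability at most $1/N_w$.
The cycle closes with probability at most $1/N$.
Since $28<e^4$, we get $\E Z\le\sum_{\ell\le g}5n\cdot28^\ell/N\le10nN^{-1/2}$.
Now apply Markov's inequality.
\end{proof}

We will count matchings with weights, to discount those that can be modified locally.
Given a matching $M$, call a slot \emph{covered} if its vertex has a slot in some block of $M$, and \emph{free} otherwise.
Give a block outside $M$ the factor $0.01$ if it has no covered slot, $0.67$ if it has exactly one, and 1 otherwise.
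Let $\wt(M)$ be the product of these factors.
In the next two lemmas, matchings may use both good and bad blocks.

\begin{lemma}
\label{lem:swaps}
For every partition into blocks, the maximum matchings have total weight at least $100^{-Z}$.
\end{lemma}
\begin{proof}
Let $M$ be a maximum matching.
Every good block outside $M$ has a covered slot, since otherwise it could be added.
A \emph{substitute} for $e\in M$ is a good block outside $M$ that has exactly one covered slot, whose vertex belongs to $e$.
Let $d_e(M)$ be the number of substitutes for $e$.

Two substitutes for $e$ must share a vertex, since otherwise we could replace $e$ by both of them.
If they met $e$ in different vertices, then the three blocks would form a cycle of length 3.
So all substitutes for $e$ contain the same vertex of $e$, and $d_e(M)\le4$.

Rank the blocks in a uniformly random order.
In a maximum matching with the smallest sum of ranks, every block precedes all its substitutes.
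For a fixed $M$ this happens with probability $\prod_{e\in M}1/(1+d_e(M))$, because different blocks of $M$ have disjoint sets of substitutes.
Also, $1/(1+d)\le0.67^d$ for $d=0,\dots,4$.
Summing over the maximum matchings, we obtain
\[
1\le\sum_M\prod_{e\in M}\frac1{1+d_e(M)}\le\sum_M0.67^{\sum_ed_e(M)}\le100^Z\sum_M\wt(M).
\]
The last step holds because each bad block has a factor of at least $0.01$.
\end{proof}

\begin{lemma}
\label{lem:moment}
If $\varphi$ is unsatisfiable, then the expected total weight of the matchings of size at least $0.6999\,q$ is at most $\exp(-2\cdot10^{-4}q+o(q))$.
\end{lemma}
\begin{proof}
A \emph{pattern} is a set $P$ of slots that contains at most one slot of each vertex, and in which the number of slots of each type is divisible by 7.
Matchings correspond to the patterns that are unions of blocks.
The \emph{profile} of $P$ is the vector $f\in[0,1]^W$ such that $P$ has $7f_wN_w$ slots of type $w$.
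There are at most $(5q+1)^{|W|}=e^{o(q)}$ profiles, as $|W|\le5\sqrt q$.
So it suffices to bound the contribution of one profile $f$ with $\sum_wf_wN_w=sq$ and $s\ge0.6999$.
Write $h(t)=-t\ln t-(1-t)\ln(1-t)$.

\medskip\noindent\emph{(a) The probability of being a matching.}
A pattern $P$ with profile $f$ is a union of blocks with probability
\begin{equation}
\label{eq:prob}
\prod_w\binom{N_w}{f_wN_w}\binom{7N_w}{7f_wN_w}^{-1}\le\exp\Big(-6\sum_wN_wh(f_w)+o(q)\Big).
\end{equation}
Here we used $e^{kh(t)}/(k+1)\le\binom k{tk}\le e^{kh(t)}$.

\medskip\noindent\emph{(b) The expected weight.}
Condition on $P$ being a union of blocks.
Among the $7(1-f_w)N_w$ slots of type $w$ outside $P$, let $z_w$ be the fraction that are free, with $z_w=0$ if $f_w=1$.
This fraction is determined by $P$, and these slots are still partitioned uniformly at random.
Equivalently, we may fix their partition and declare a uniformly random set of the right size to be free.

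If instead each slot were free independently with probability $z$, a block would have expected factor $1-\psi(z)$, where
\[
\psi(z)=0.99z^7+0.33\cdot7z^6(1-z)=0.33\,z^6(7-4z).
\]
For $z=z_w$, this independent model gives the right number of free slots with probability at least $1/(7N_w+1)$, and conditioned on that number it is the uniform model.
Hence the conditional expected weight is at most $\exp(-\sum_w(1-f_w)N_w\psi(z_w)+o(q))$.

Counting the blocks outside $P$ and the $5(1-s)n$ free slots gives
\[
\sum_w(1-f_w)N_w=(5-s)q,\qquad\sum_w(1-f_w)N_wz_w=5(1-s)q.
\]
Since $\psi''(z)=0.33z^4(210-168z)\ge0$ on $[0,1]$, the function $\psi$ lies above its tangent at $z_0=\frac{15}{43}$.
So the conditional expected weight is at most
\begin{equation}
\label{eq:weight}
\exp\big(-q\chi(s)+o(q)\big),\qquad\text{where}\quad\chi(s)=(5-s)\psi(z_0)+\psi'(z_0)\big(5(1-s)-z_0(5-s)\big).
\end{equation}

\medskip\noindent\emph{(c) The number of patterns.}
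Let $\delta=10^{-6}$, and let $f_w'$ be the point of $[\delta,1-\delta]$ nearest to $f_w$.
Define $m_w>0$ by $\lambda m_w^7=f_w'/(1-f_w')$.
As $\lambda>250$, we have $m_w^7<4000$, so $m_w\le4$.

Give each slot of type $w$ the value $\lambda m_w^6$.
Summing the product of these values over all sets with at most one slot per vertex shows that the number of patterns with profile $f$ is at most
\begin{equation}
\label{eq:count}
\prod_{C\in\cC}\Big(1+\lambda\sum_{i=1}^5m_{C_i}^6\Big)^{7N}\prod_w(\lambda m_w^6)^{-7f_wN_w}.
\end{equation}

\medskip\noindent\emph{(d) Combining the bounds.}
Let $D_w=f_w\ln\frac{f_w}{f_w'}+(1-f_w)\ln\frac{1-f_w}{1-f_w'}$.
Then $D_w\le-\ln(1-\delta)\le2\delta$, and
\[
h(f_w)+f_w\ln(\lambda m_w^7)=\ln(1+\lambda m_w^7)-D_w.
\]
Since $7\ln(\lambda m_w^6)=\ln\lambda+6\ln(\lambda m_w^7)$, it follows that
\[
7f_w\ln(\lambda m_w^6)+6h(f_w)\ge f_w\ln\lambda+6\ln(1+\lambda m_w^7)-12\delta.
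\]
Moreover, $\sum_wN_w\ln(1+\lambda m_w^7)=N\sum_{C\in\cC}\sum_i\ln(1+\lambda m_{C_i}^7)$.
Hence the logarithm of the product of \eqref{eq:prob}, \eqref{eq:weight}, and \eqref{eq:count}, divided by $q$, is at most
\[
\frac1N\sum_{C\in\cC}\Lambda(m_{C_1},\dots,m_{C_5})-s\ln\lambda-\chi(s)+60\delta+o(1).
\]
By Lemma~\ref{lem:tuples}(b), the first term is at most $\Lambda_0+10^{-4}$.
The constants satisfy
\[
\Lambda_0<3.90313,\qquad\ln\lambda>5.55675,\qquad\chi(0.7)=4.3\,\psi(z_0)=7.953\left(\tfrac{15}{43}\right)^6>0.01433.
\]
The function $\chi$ is affine.
Its slope $-\psi(z_0)-(5-z_0)\psi'(z_0)$ lies in $(-1,0)$, because $0<\psi(z_0)<0.004$ and $0<\psi'(z_0)<0.06$.
So $\chi$ is decreasing, while $s\ln\lambda+\chi(s)$ is increasing.
For $s\ge0.6999$ this gives
\[
s\ln\lambda+\chi(s)\ge0.6999\ln\lambda+\chi(0.7)>3.90349.
\]
The exponent is therefore at most $3.90313+0.0001+0.00006-3.90349+o(1)=-2\cdot10^{-4}+o(1)$.
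\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}]
The construction takes polynomial time, since bad blocks can be found by breadth-first search.
By Observation~\ref{obs:cycles}, $Z=o(q)$ with probability $1-o(1)$.

Suppose that $\varphi$ is satisfiable, and take $S$ from Lemma~\ref{lem:tuples}(a).
All but at most $\epsilon'n$ vertices have exactly one slot with type in $S$.
So at least $(1-\epsilon')q$ blocks have their type in $S$.
Discard those that contain a slot of an exceptional vertex, of which there are at most $5\epsilon'n=35\epsilon'q$.
Discard the bad ones too.
The rest form a matching of $H$ of size at least $(1-36\epsilon')q-o(q)\ge(1-\epsilon)q$.

Suppose that $\varphi$ is unsatisfiable.
By Lemma~\ref{lem:moment} and Markov's inequality, with probability $1-o(1)$ the matchings of size at least $0.6999\,q$ have total weight at most $\exp(-10^{-4}q)$.
By Lemma~\ref{lem:swaps}, the maximum matchings have total weight at least $100^{-Z}=e^{-o(q)}$.
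So for large $q$ the maximum matchings have size less than $0.6999\,q$.
Deleting the bad blocks cannot increase this size.
\end{proof}

\section{A lower bound for Vector Bin Covering}
\label{sec:vbc}
The vectors of Section~\ref{sec:main} serve for covering without any change.
Recall that their coordinates lie in $[\frac18,\frac9{56}]$, and that any seven of them have a sum of the form $(1+t,1-t)$, with $t=0$ exactly for the edges of $H'$.
This gives the following.

\begin{observation}
\label{obs:cover}
Any eight vectors of $I(H)$ cover a bin, and no six do.
Seven vectors cover a bin exactly when their indices form an edge of $H'$.
\end{observation}

\begin{lemma}
\label{lem:cover}
The largest number of bins that can be covered with $I(H)$ is $\lfloor(7q+\nu(H'))/8\rfloor$.
\end{lemma}
\begin{proof}
If $k$ bins are covered, then at most $\nu(H')$ of them hold seven vectors, and the others hold at least eight.
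So $8k-\nu(H')\le7q$.
To attain the bound, take a maximum matching and group the remaining vectors eight at a time.
\end{proof}

\begin{theorem}
\label{thm:vbc}
Unless NP=RP, for $d\ge2$ no polynomial-time algorithm for $d$-Dimensional Vector Bin Covering, deterministic or randomized, has asymptotic ratio $\frac{80}{77}$.
\end{theorem}
\begin{proof}
Again let $d=2$, and apply Theorem~\ref{thm:matching} with $\epsilon=10^{-5}$.
By Lemma~\ref{lem:cover}, with probability $1-o(1)$ the optimum is at least $(1-\epsilon/8-o(1))q$ if $\varphi$ is satisfiable, and at most $7.6999\,q/8<0.96249\,q$ otherwise.
Since $\frac{77}{80}(1-\epsilon/8)>0.96249$, an algorithm with asymptotic ratio $\frac{80}{77}$ separates the two cases.
As in Theorem~\ref{thm:vbp}, this implies NP=RP.
\end{proof}

\section*{Concluding Remarks}
\begin{enumerate}
\item The only random step of the reduction is the partition of slots into blocks.
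A deterministic replacement would give both bounds under P$\neq$NP, but we do not know one.
\item The integers of Lemma~\ref{lem:integers} may be exponentially large.
We leave open whether the same bounds hold when sizes are written in unary.
\item The best possible ratio for 2-Dimensional Vector Bin Packing remains undetermined.
Our lower bound is $\frac{21}{20}$, while the algorithm of \cite{KMS} achieves $\frac43+\epsilon$.
\end{enumerate}

\end{document}
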